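# Coalitions between Opponents in Multi-Level Stochastic Games with Delayed Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Billard (1994), two agents use reward-penalty automata to learn whether to form a coalition and how to act. We ask whether they can learn to form the coalition when the game is zero-sum, so that it cannot benefit both. The results concern the model's dynamical equation, for 2×2 games with reward probabilities in (0,1). With instantaneous information, the coalition forms at most half of the time. With delayed information and a small relative penalty $\varepsilon$, it can form almost all of the time. For a fair bet and suitable initial states, this happens exactly when the scaled delay is large compared with $\varepsilon$. For an open class of unfair games, a delay of order $\log(1/\varepsilon)$ is necessary, and it suffices if the agents start in coalition with nearly pure strategies. For biased matching pennies we find the exact constant, below which the coalition almost never forms from any initial state. Some of these games can oscillate forever although every equilibrium is locally stable at every delay.

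## 1 Introduction

In a multi-level game [Billard, 1994], two agents play a game **A** if both consent and a default game **B** otherwise. Each agent learns its consent with one automaton and its action with another. Each is scored against an aged view of the other agent. The original study asks how much delay makes the strategies oscillate.

We ask whether delay can change what the agents agree to. The question is sharpest when **A** and **B** are both zero-sum. The coalition is then a wager, and whatever one agent gains by it the other loses. Delay does not move the equilibria, so one might expect it only to add oscillations around a state of disagreement.

We prove that without delay the agents agree at most half of the time. With delay, each agent can adapt to a strategy that its opponent has already abandoned. Both can then appear to be winning, and both can consent almost always. We determine how old the information must be. The answer is proportional to the penalty parameter for fair bets, and logarithmic in its reciprocal for an open class of unfair games. Reducing the penalty therefore makes the first kind of agreement easier and the second kind harder.

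Section 2 reviews earlier work, and Section 3 sets up the equations. Section 4 gives three examples and an informal account of the mechanism. The theorems, with their conditions on the initial state, are stated and proved in Section 5. Section 6 concludes.

## 2 Related Work

Reward-penalty automata with a small penalty approximate the solution of a single zero-sum game [Lakshmivarahan and Narendra, 1982]. The second level and the delay were introduced in [Billard, 1994]. That paper estimates by linearization a delay $\tau_2$ at which oscillations begin, and concludes that shorter delays exclude persistent oscillations. Numerical evidence of chaos is given in [Billard and Lakshmivarahan, 1999].

The closest work is [Zhou et al., 1999], which reports a tendency toward noncooperation when reward-inaction automata choose between two zero-sum games. Our Theorem 1 is a quantitative statement of this kind for positive penalties. We claim no priority for the zero-penalty case of the identity behind it. Theorems 2 and 4 show that delay can reverse the conclusion.

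Rational agents with a common prior cannot agree to bet [Milgrom and Stokey, 1982; Sebenius and Geanakoplos, 1983]. Computational limits have been proposed as a source of trade in [Li and Deng, 2025], where trade means failure to reach equilibrium. Here, consent is an explicit and learned decision.

Discrete steps [Bailey and Piliouras, 2018] and delayed feedback [Fujimoto et al., 2025] are known to drive learners away from mixed equilibria of zero-sum games. In those models the players cannot decline to play. We use the same relative entropy that is conserved by replicator dynamics [Hofbauer and Sigmund, 1998]. We also borrow two standard devices: following the slow oscillations of a delayed feedback loop [Mallet-Paret and Sell, 1996], and treating motion near the boundary as piecewise linear in logarithmic coordinates [Gaunersdorfer and Hofbauer, 1995].

## 3 The Model

We put Billard's dynamical equation in a convenient form in four steps. Throughout, $\bar p=1-p$. The letter $C$ denotes a positive constant that depends only on the game, unless stated otherwise, and may change from line to line. The symbol $o(1)$ refers to $\varepsilon\to0$.

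*Step 1: One Automaton*

An automaton selects its first strategy with probability $p$. If its strategies are rewarded with probabilities $\pi_1,\pi_2$, its dynamical equation is

$$dp/dt=\theta\,[\,\beta p\bar p(\pi_1-\pi_2)+\alpha(\bar p^2\bar\pi_2-p^2\bar\pi_1)\,].$$

Here $\theta$ is the step size and $0<\alpha<\beta$ are the penalty and reward parameters. Let $\tau$ be the delay. We multiply time by $\theta(\alpha+\beta)$ and set

$$\varepsilon=\frac{\alpha}{\alpha+\beta},\qquad h=\theta(\alpha+\beta)\tau,\qquad \Lambda=\log\frac1\varepsilon .$$

Let $u=p\pi_1+\bar p\pi_2$, $L=1-u$ and $F=\partial u/\partial p$. Substituting $\bar\pi_1=L-\bar pF$ and $\bar\pi_2=L+pF$ gives

$$p'=p\bar pF+\varepsilon L(1-2p).\tag{1}$$

For the logit $x=\log(p/\bar p)$, this reads

$$x'=F-d,\qquad d=2\varepsilon L\sinh x,\qquad |d|\le\varepsilon e^{|x|}.\tag{2}$$

We call $F$ the force and $d$ the drag. Also,

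$$(\log p)'=\bar pF+\varepsilon L(1/p-2),\qquad(\log\bar p)'=-pF+\varepsilon L(1/\bar p-2).\tag{3}$$

All reward probabilities are assumed to lie in $[\kappa,1-\kappa]$ for some $\kappa>0$. Then $p'\ge\kappa\varepsilon/4$ whenever $p\le\kappa\varepsilon/4$, and likewise for $\bar p$. Hence

$$|x|\le\Lambda+C\quad\text{and}\quad|x'|\le C\qquad\text{for }t\ge1.\tag{4}$$

*Step 2: Two Opponents - Two Games*

Let $p,q$ be the action probabilities of agents 1 and 2, with logits $x,y$ and drags $d_1,d_2$. Let $r,s$ be their group probabilities, that is, their probabilities of consenting to **A**. The coalition forms with probability $c=rs$.

The matrices $(a_{ij})$ and $(b_{ij})$ give the reward probabilities of agent 1, and their complements give those of agent 2. Write $A(p,q)$ and $B(p,q)$ for the mixed extensions, $G=A-B$, and $f^h(t)=f(t-h)$. The expected rewards are

$$u_1=B(p,q^h)+rs^hG(p,q^h),\qquad u_2=1-B(p^h,q)-r^hsG(p^h,q).\tag{5}$$

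The variables $p,r$ obey (1) with $u=u_1$, and $q,s$ obey it with $u=u_2$. We put $L_k=1-u_k$. A solution is determined by a continuous history on $[-h,0]$.

*Step 3: Fair and Unfair Games*

If **A** has no saddle point, it has an interior equilibrium $(p^*,q^*)$ of value $v$, and

$$A(p,q)=v+\Delta(p-p^*)(q-q^*),\qquad\Delta\ne0.\tag{6}$$

We call $\delta=G(p^*,q^*)$ the *bias*, and we call the pair *fair* if $\delta=0$. Define

$$E_1=p^*\log(p^*/p)+\bar p^*\log(\bar p^*/\bar p),$$

and define $E_2$ likewise from $q$. Then $dE_1/dx=p-p^*$. If $x^*$ is the logit of $p^*$, it follows that $0\le E_1\le|x-x^*|$, and that $E_1\ge|x-x^*|/C$ when $|x-x^*|\ge1$.

The pair is a *bet* if **A** has no saddle point and **B** is constant, so that the agents do not interact outside the coalition. In a bet, the two automata of an agent are linked. Put

$$K_1=\bar r\,/\,(p^{p^*}\bar p^{\,\bar p^*}),\qquad K_2=\bar s\,/\,(q^{q^*}\bar q^{\,\bar q^*}).$$

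By (3), (5) and (6), the terms containing $\Delta$ cancel and leave

$$(\log K_1)'=-\delta rs^h+\varepsilon L_1(1/\bar r-p^*/p-\bar p^*/\bar p),\tag{7}$$

$$(\log K_2)'=+\delta r^hs+\varepsilon L_2(1/\bar s-q^*/q-\bar q^*/\bar q).\tag{8}$$

By the inequality of arithmetic and geometric means, the bracket in (7) is at most $(1-K_1)/\bar r$. This proves the following.

**Lemma.** *In a bet with $\delta\ge0$, we have $(\log K_1)'\le-\varepsilon\kappa(K_1-1)$ whenever $K_1\ge1$. If $\delta=0$, the same holds for $K_2$.*

Thus an agent that is not disadvantaged, and becomes sure of its action, also becomes sure that it wants to play.

*Step 4: Long-Run Averages*

Let $c^-$ and $c^+$ be the lower and upper limits of $T^{-1}\int_0^Tc\,dt$ as $T\to\infty$. We write $\langle f\rangle$ for the limiting time average of $f$ along a sequence of horizons that realizes $c^+$. An initial time interval is discarded, and the sequence is thinned so that the finitely many averages in use converge. These averages are unchanged by time shifts, and $\langle f'\rangle=0$ for bounded Lipschitz $f$.

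## 4 Examples

Figure 1 shows three pairs, with matrices listed by rows.

| game | **A** | **B** | bias $\delta$ |
|---|---|---|---|
| I | (.6, .3), (.3, .9) | all entries .5 | 0 |
| II | (.9, .4), (.4, .9) | all entries .5 | .15 |
| III | (.9, .2), (.3, .8) | (.6, .5), (.4, .6) | 7/240 |

Figure 1: Reward Probabilities of Agent 1

Game I is a fair bet. Delay makes the action strategies spiral outward until the drag stops them. If $h$ is large compared with $\varepsilon$, they are nearly pure most of the time, and the Lemma then forces $r$ and $s$ toward 1.

Game II is a poor bet for agent 2, whose equilibrium reward probability is .35 inside the coalition and .5 outside it. The following informal count shows why it may stay. Logits saturate near $\pm\Lambda$, and action logits move at speed .5, so abandoning an action takes time $2\Lambda$. While agent 2 abandons a bad action, it does worse than the default by .4. After switching, it does better than the default by .1. This lasts while the news travels to agent 1, agent 1 switches, and the news travels back, a total time of $2h+2\Lambda$. Gains exceed losses when $.1(2h+2\Lambda)>.4(2\Lambda)$, that is, when $h>3\Lambda$.

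Game III has no symmetry and a nonconstant default. It belongs to the open class in which the same mechanism operates.

## 5 Analysis

*Recent Information*

**Theorem 1.** *For every zero-sum pair, every solution satisfies*

$$1-c^+\ge\frac1{2+Ch/\varepsilon}.$$

*In particular, $c^+\le1/2$ when $h=0$. No smaller constant is valid for all pairs and all $\varepsilon$.*

*Proof.* By (3),

$$(\log\bar r\bar s)'=r^hsG(p^h,q)-rs^hG(p,q^h)+\varepsilon L_1(1/\bar r-2)+\varepsilon L_2(1/\bar s-2).\tag{9}$$

Each probability moves at speed less than 1. For $t\ge h$, the first two terms therefore sum to at most $8h$ in modulus, and $|L_1+L_2-1|\le4h$. Since $\bar r,\bar s\le1-c$, averaging gives

$$(1-4h)\,\langle1/(1-c)\rangle\le2(1+4h)+8h/\varepsilon .$$

For $h\le1/8$ this yields $\langle1/(1-c)\rangle\le2+Ch/\varepsilon$. For $h>1/8$ the same bound follows from (4). Jensen's inequality gives the claim.

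For sharpness, take $A\equiv1-\varepsilon^2$ and $B\equiv1-2\varepsilon^2$. An equilibrium exists by Brouwer's theorem, and it satisfies

$$\varepsilon c=L_1(1/\bar r-2)=L_2(2-1/\bar s),\qquad L_1=1-L_2\le2\varepsilon^2.$$

Thus $r>1/2$ and $s\to1/2$ as $\varepsilon\to0$. Then $1/\bar r\ge c/(2\varepsilon)\to\infty$, so $c\to1/2$. ∎

At any equilibrium, (9) says that $L_1r/\bar r+L_2s/\bar s=1$. Since $\bar r\bar s\le(1-\sqrt c)^2$, this implies $c\le(1+2\sqrt{L_1L_2})^{-2}$. The bound is 1/4 when the agents do equally well. It agrees with the values .2374 and .2417 that Billard tabulates for his nearly even zero-sum game.

*Fair Bets*

**Theorem 2.** *Fix a fair bet and a constant history in $(0,1)^4$ with*

$$p\ne p^*,\qquad q\ne q^*,\qquad\bar r<e^{-E_1},\qquad\bar s<e^{-E_2}.$$

*For every $\eta>0$ there are $M,\varepsilon_0>0$ such that $c^-\ge1-\eta$ whenever $\varepsilon\le\varepsilon_0$ and $h\ge M\varepsilon$. Consequently, as $\varepsilon\to0$, we have $c^-\to1$ if and only if $h/\varepsilon\to\infty$.*

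The neutral start $p=q=r=s=1/2$ qualifies whenever neither $p^*$ nor $q^*$ equals 1/2.

*Proof.* The "only if" part is Theorem 1. For the rest, $C$ may also depend on the history. We choose a small $\gamma$, then a large $R$, and finally $M$ and $\varepsilon_0$. Constants $C_R$ may depend on $R$. No constant depends on $h$.

The Lemma gives $K_k(t)\le\max(1,K_k(0))$. Now $\bar re^{E_1}$ is $K_1$ times a constant less than 1, and similarly for agent 2. So at all times

$$r,s\ge1/C,\qquad\bar r\le e^{-E_1},\qquad\bar s\le e^{-E_2}.\tag{10}$$

Put $X=x-x^*$, $Y=y-y^*$, $\xi=r(p-p^*)$, $\zeta=s(q-q^*)$ and $m=|\Delta|$. After renaming actions if necessary,

$$X'=-mr\zeta^h-d_1,\qquad Y'=ms\xi^h-d_2.\tag{11}$$

Here $\xi$ has the sign of $X$, and $|\xi|$ is within constant factors of $\min(|X|,1)$. The same holds for $\zeta$ and $Y$. Also $-d_1\le C\varepsilon$ when $X\ge0$. The renaming $(X,Y)\to(Y,-X)$ of agents and actions preserves the form of the system. We may therefore assume that the initial values $X_0,Y_0$ are positive.

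Let $e_0$ be the smaller of 1 and the value of $E_2$ at $Y=Y_0/2$, and take $\gamma\le e_0/4$. Call $T\ge h$ a *turn* if, after some number of these renamings,

$$Y(T-h)=0,\qquad X\ge\gamma\text{ on }[T-2h,T],\qquad E_1(T)\ge e_0.$$

Its *height* is $E_1(T)$. We show that turns recur and that their heights become large.

(a) *There is a first turn.* Let $t_z$ be the first zero of $X$. On $[0,h]$, $\xi^h$ is a positive constant, so $Y\ge Y_0$. On $[h,t_z+h]$, we have $Y'\ge-C\varepsilon$ whenever $|Y|\le Y_0$. Thus, as long as $t\le t_z$ and $C\varepsilon t\le Y_0/2$, we have $Y\ge Y_0/2$ on $[-h,t+h]$ and $X'(t)\le-1/C$. For small $\varepsilon$ this forces $t_z\le C$, and $t_z+h$ is a turn.

(b) *The swing after a turn.* Let $T$ be a turn, so that $X(T)\ge e_0\ge4\gamma$. Let $t_\gamma<t_z$ be the first later times at which $X=\gamma$ and $X=0$. By (11),

$$Y'\ge\gamma/C\quad\text{on }[T-h,t_\gamma+h],\text{ whenever }0\le Y\le R.\tag{12}$$

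On this interval, $Y$ increases until it reaches $R$ and cannot then fall below $R$. In particular, $t_\gamma$ is finite.

We claim that $Y(t_\gamma-h)\ge2\gamma$. Otherwise $0\le Y^h\le2\gamma$ on $[T,t_\gamma]$. Then $|X'|\le C\gamma$ while $X$ crosses $[\gamma,e_0]$, so $t_\gamma-T\ge1/(C\gamma)$. Now (12) gives $Y(t_\gamma-h)\ge1/C$, a contradiction for small $\gamma$. Fix such a $\gamma$ and absorb it into $C$.

On $[t_\gamma+h,t_z+h]$ we still have $\xi^h\ge0$, so $Y'\ge-C_R\varepsilon$ whenever $|Y|\le R$. As in (a), it follows that $t_z-t_\gamma\le C$, and that $\min(Y,R)$ loses at most $C_R\varepsilon$ on this interval. Hence $Y\ge\gamma$ on $[t_z-h,t_z+h]$. So $T^+=t_z+h$ is a turn, provided $E_2(T^+)\ge e_0$.

(c) *The next height.* If $X(T)>R$, then $t_\gamma-T\ge R/C$, and (b) gives $E_2(T^+)\ge R/C$. The same bound holds if $Y$ reaches $R$ during $[T-h,T^+]$.

In the remaining case, (12) gives $t_z-T\le CR$. Hence $X\le R+1$ on $[T,t_z]$, and the drags are at most $C_R\varepsilon$. On $[T,t_z]$, the function $J(t)=E_1(t)+E_2(t+h)$ therefore satisfies

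$$J'(t)\ge m\,\xi(t)\,[\zeta(t+h)-\zeta(t-h)]-C_R\varepsilon.\tag{13}$$

By (1),

$$\zeta'=m\xi^h\,[s^2q\bar q+s\bar s(q-q^*)^2]+O(\varepsilon).$$

So $\zeta'\ge1/C_R$ on $[T-h,t_\gamma+h]$, and $\zeta'\ge-C\varepsilon$ on $[t_\gamma+h,T^+]$. The bracket in (13) is thus at least $h/C_R$ on $[T,t_\gamma]$ and at least $-C\varepsilon$ on $[t_\gamma,t_z]$. The first of these intervals has length at least $1/C$, and $\xi\ge1/C$ on it. Integration gives

$$E_2(T^+)=J(t_z)\ge E_1(T)+h/C_R-C_R\varepsilon .$$

Take $M=2C_R^2$. In every case,

$$E_2(T^+)\ge\min\{E_1(T)+h/(2C_R),\;R/C\}.$$

For large $R$ this is at least $e_0$. So the turns continue forever, and eventually all their heights are at least $R/C$.

(d) *Time averages.* Fix $N\ge1$ and take $R$ much larger than $N$. After a late turn we have $t_\gamma-T\ge R/C$, so late turns are at least $R/C$ apart. By (b), $Y\le N$ only during the first $CN$ time units of $[T-h,T^+]$. Also $X'\le-1/C$ on $[T+C,t_z]$, so $X\le N$ for at most $CN$ time units of $[T,t_z]$.

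For each agent, intervals of these two types alternate and cover all late times. So the times at which $\min(|X|,|Y|)\le N$ have upper density at most $CN/R$. At all other times, (10) gives $1-c\le2e^{-N/C}$. Hence

$$1-c^-\le CN/R+2e^{-N/C}.$$

Choose $N$ and then $R$ to make this less than $\eta$. ∎

*Unfair Games*

Any fixed positive delay is thus enough for a fair bet when $\varepsilon$ is small. A bias changes the scale. The next two results allow a nonconstant default game.

**Theorem 3.** *Suppose **A** has no saddle point. There is a constant $C$ such that, for every $\sigma>0$, all sufficiently small $\varepsilon$ and all $h\le\sigma\Lambda$, every solution satisfies*

$$|\delta|\le C(\sigma+1-c^+).$$

*Proof.* Put $\lambda=1-c^+$, $P=p-p^*$ and $Q=q-q^*$. Write err for any function with $\langle|\mathrm{err}|\rangle\le C\lambda$. Since $\langle1-rs^h\rangle$ and $\langle1-r^hs\rangle$ are at most $2\lambda$,

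$$x'=\Delta Q^h-d_1+\mathrm{err},\quad y'=-\Delta P^h-d_2+\mathrm{err},\quad E_1'=Px',\quad E_2'=Qy'.\tag{14}$$

The main step is to prove

$$\langle|d_1|+|d_2|\rangle\le C(\sigma+\lambda).\tag{15}$$

Choose $\gamma\in(0,1)$, depending on the game, so that $E_k\le2\gamma\Lambda$ forces the corresponding logit to have modulus at most $\Lambda/2$. Let $C_0$ be the speed bound in (4), and put $\ell=3C_0\sigma\Lambda$. We may assume $\ell\le\gamma\Lambda/2$, since otherwise $\sigma\ge1/C$ and the theorem is trivial.

Let $J(t)=E_1(t+h)+E_2(t)$ and $\Omega=\{t:J(t)>2\gamma\Lambda\}$. By (14),

$$J'(t)=\Delta Q(t)[P(t+h)-P(t-h)]-(Pd_1)(t+h)-(Qd_2)(t)+\mathrm{err}.$$

Outside $\Omega$, both drags in this formula are at most $\sqrt\varepsilon$ in modulus. Everywhere, $|d_1|\le CPd_1+C\varepsilon$, because $P$ and $d_1$ have the same sign when $|x|\ge|x^*|+1$. The same holds for $d_2$ and $Q$. Averaging the derivative of $\max(J,2\gamma\Lambda)$ therefore gives

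$$\langle|d_1|+|d_2|\rangle\le C\langle\mathbf 1_\Omega\,|P(t+h)-P(t-h)|\rangle+C\lambda+o(1).$$

If $|x(t+h)|\ge\ell$, then $x(t-h)$ has the same sign and modulus at least $\ell/3$. In that case $P(t+h)-P(t-h)=o(1)$. It remains to bound the density of $\Omega_0=\Omega\cap\{|x(t+h)|<\ell\}$.

On $\Omega_0$ we have $|y-y^*|\ge E_2\ge\gamma\Lambda$. Let $\psi(t)$ be $x(t+h)$ truncated to $[-\ell,\ell]$. Let $\omega(t)$ be $(y(t)-y^*)/(\gamma\Lambda)$ truncated to $[-1,1]$. Since $|\psi\omega'|\le C\sigma$, almost everywhere

$$(\psi\omega)'=\mathbf 1_{\{|x(t+h)|<\ell\}}\,\Delta Q\omega+O(\sigma)+\mathrm{err}+o(1).$$

Now $Q\omega\ge0$ always, and $Q\omega\ge1/C$ on $\Omega_0$. Averaging gives $\langle\mathbf 1_{\Omega_0}\rangle\le C(\sigma+\lambda)+o(1)$. This proves (15) for small $\varepsilon$.

Averaging the four equations in (14) now shows that $\langle P\rangle$, $\langle Q\rangle$, $\langle PQ^h\rangle$ and $\langle P^hQ\rangle$ are $O(\sigma+\lambda)$. The function $G-\delta$ is a linear combination of $P$, $Q$ and $PQ$. Hence both

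$$\langle rs^hG(p,q^h)\rangle\qquad\text{and}\qquad\langle r^hsG(p^h,q)\rangle$$

equal $\delta+O(\sigma+\lambda)$. Averaging (3) for $\bar r$ and $\bar s$ shows that the first is at least $-\varepsilon$ and the second is at most $\varepsilon$. The theorem follows. ∎

For a converse, say that **A** is *riskier* than **B** if

$$\max_ia_{ij}>\max_ib_{ij}\ \text{ for each }j,\qquad\min_ja_{ij}<\min_jb_{ij}\ \text{ for each }i.$$

This open condition says that either agent would prefer **A** if it knew the other's action. It excludes a saddle point of **A**, where we would have both $a_{ij}>b_{ij}$ and $a_{ij}<b_{ij}$.

The four cells of **A** therefore form a best-reply cycle $e_n$, indexed modulo 4. At $e_n$ exactly one agent, *mover $n$*, wants to switch, and its switch leads to $e_{n+1}$. Put

$$g_n=|A(e_{n+1})-A(e_n)|,\qquad w_n=|G(e_n)|.$$

Relative to **B**, mover $n$ loses $w_n$ at $e_n$ and gains $w_{n+1}$ at $e_{n+1}$. Riskiness gives $0<w_n<g_n$. Define

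$$\sigma_0=\frac12\max_n\left[\frac{\max(1,\,w_n/w_{n+1})}{g_n}-\frac1{g_{n+1}}\right]\ge0.\tag{16}$$

**Theorem 4.** *Let **A** be riskier than **B**, let $\sigma>\sigma_0$, and put $\rho=\frac12\min_n(1-w_n/g_n)$. Let $\varepsilon$ be sufficiently small and $h\ge\sigma\Lambda$. Suppose the history lies within $\varepsilon$ of one pure state with $r=s=1$. Then $c(t)\ge1-2\varepsilon^\rho$ for all $t\ge0$, and $p$ and $q$ oscillate forever between values $o(1)$ and $1-o(1)$.*

*Proof.* Take $\eta$ small in terms of the game and $\sigma$, and put $N=(1-\eta)\Lambda$. Call an automaton *committed* if its logit has modulus at least $\eta\Lambda$. By (2), a logit in $[-N,N]$ has velocity $F+o(1)$. Outside that interval, the drag points inward.

We argue up to the first time at which a group logit falls to $\eta\Lambda$, and show that there is no such time. Until then $r,s=1-o(1)$, so the action forces are those of **A**, up to $o(1)$.

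Let $e_1$ be the initial cell, and put $t'_{-1}=t_0=t_0'=-h$. For $n\ge1$, let $t_n$ be the first time after $t'_{n-2}$ at which the action logit of mover $n$ has modulus $\eta\Lambda$. Let $t_n'$ be the first later time at which it takes the opposite value. Throughout

$$I_n=[t'_{n-1}+h,\;t_{n+1}+h],$$

mover $n$ sees its opponent committed to the action shared by $e_n$ and $e_{n+1}$. It therefore feels a force $g_n+o(1)$ toward $e_{n+1}$. Applied to $I_{n-1}$, this shows that $t_{n+1}>t_n+h$.

We prove the following by induction.

$(H_n)$: *At time $t_{n-1}+h$, mover $n$ has group logit at least $N$, and action logit at least $N$ in the direction of $e_n$.*

The history gives $(H_1)$. It also gives $(H_2)$, since both forces on mover 2 point outward on $I_0=[0,t_1+h]$.

Assume $(H_n)$. The interval $[t_{n-1}+h,t'_{n-1}+h]$ has length $O(\eta\Lambda)$, by the previous instance of (17) below or trivially if $n=1$. After it, the action logit of mover $n$ falls from $(1+O(\eta))\Lambda$ under the force $g_n+o(1)$. Hence

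$$t_n=t_{n-1}+h+(1/g_n+O(\eta))\Lambda,\qquad t_n'-t_n\le3\eta\Lambda/g_n.\tag{17}$$

The switch is completed within $I_n$, since $I_n$ extends beyond $t_n+2h$. The constants in (17) do not depend on $n$.

On $[t_{n-1}+h,t_n']$, the group force on mover $n$ is $-w_n+o(1)$, except during a time $O(\eta\Lambda)$ when it is bounded by 1. Its group logit therefore stays above

$$(1-w_n/g_n-O(\eta))\Lambda\ge\rho\Lambda.$$

On $[t_n',t_{n+1}+h]$, its group force is $w_{n+1}+o(1)>0$, so this bound persists. By $(H_{n+1})$ and (17), the latter interval has length at least $(2\sigma+1/g_{n+1}-O(\eta))\Lambda$. The condition $\sigma>\sigma_0$ says that

$$g_n(2\sigma+1/g_{n+1})>1,\qquad w_{n+1}(2\sigma+1/g_{n+1})>w_n/g_n.$$

For small $\eta$, the first inequality brings the action logit to $N$ in its new direction. The second returns the group logit to $N$. Neither can fall back below $N$ during this interval, which proves $(H_{n+2})$.

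The group logits thus remain at least $\rho\Lambda>\eta\Lambda$. The argument continues forever and gives both conclusions. ∎

For a riskier pair with $\delta\ne0$, Theorems 3 and 4 show that the delay needed to sustain $c\to1$ is of exact order $\Lambda$.

*The Exact Threshold*

*Biased matching pennies* is the bet

$$A=\tfrac12+\delta+a(2p-1)(2q-1),\qquad B\equiv\tfrac12,\qquad0<\delta<a,\quad a+\delta<\tfrac12 .$$

Here $g_n=2a$, and $w_n$ alternates between $a+\delta$ and $a-\delta$. Theorem 4 applies with

$$\sigma_0=\frac{\delta}{2a(a-\delta)}.$$

**Theorem 5.** *In biased matching pennies, let $0<\sigma<\sigma_0$. There is $\eta>0$ such that, for all sufficiently small $\varepsilon$ and all $h\le\sigma\Lambda$, every solution satisfies $c^+\le\varepsilon^{\eta/2}$.*

*Proof.* By the Lemma, eventually $\bar r\le\frac32\sqrt{p\bar p}$. We consider only such late times, when

$$r\ge1/4,\qquad1/r\le1+6e^{-|x|/2}.\tag{18}$$

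Average (8), using $1/(2q\bar q)=1+\cosh y$ and $1/\bar s\ge1$. This gives

$$\delta\langle r^hs\rangle\le\langle\varepsilon L_2\cosh y\rangle\le\tfrac12\langle|d_2|\rangle+\varepsilon.\tag{19}$$

We bound the drag in terms of the measure $d\nu=r^hs\,dt$, which counts the time that agent 2 sees itself in the coalition. The action equations are

$$x'=2ars^h(2q^h-1)-d_1,\qquad y'=-2ar^hs(2p^h-1)-d_2.$$

Take $\eta$ small and put $N=(1-\eta)\Lambda$. Where $|y|\le N$, we have $|d_2|\le\varepsilon^\eta$. Consider a maximal interval $(t_0,t_3)$ on which $y>\eta\Lambda$ and during which $y$ reaches $N$. Negative excursions are symmetric. Let $t_1$ and $t_2$ be the first and last times in this interval with $y=N$. The rise and the fall of $y$ require

$$2a\,\nu[t_0,t_1]\ge(1-2\eta)\Lambda,\qquad2a\,\nu[t_2,t_3]+\varepsilon^\eta(t_3-t_2)\ge(1-2\eta)\Lambda.\tag{20}$$

Since $y(t_1)=y(t_2)$,

$$\tfrac12\int_{t_1}^{t_2}|d_2|\,dt=-a\int_{t_1}^{t_2}(2p^h-1)\,d\nu\le a\mu,\qquad\mu=\nu\{t\in[t_1,t_2]:x(t-h)<0\}.\tag{21}$$

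We next bound $\mu$ by the time agent 1 needs to respond. For $t\in[t_0,t_3]$, the force on $x(t+h)$ is positive. The times in this interval with $x(t+h)<0$ thus form an initial segment. Let $t_*$ be its endpoint, with $t_*=t_0$ if it is empty. On this segment,

$$x'(t+h)\ge2a(1-2\varepsilon^\eta)\,r(t+h)\,s(t).$$

Divide by $r(t+h)$ and integrate, using (4) and (18). For small $\varepsilon$ we obtain $2a\,\nu[t_0,t_*]\le(1+\eta)\Lambda$.

The set defining $\mu$ lies in $[t_1,t_*+2h]$, and $\nu$ has density at most 1. Subtracting the first bound in (20) gives

$$\mu\le\mu_\eta\Lambda,\qquad\mu_\eta=2\sigma+3\eta/(2a).$$

By (20) again,

$$\nu[t_0,t_3]+\varepsilon^\eta(t_3-t_0)/(2a)\ge\mu+(1-2\eta)\Lambda/a.$$

Hence $a\mu$ is at most $k_\eta$ times the left side, where

$$k_\eta=\frac{a\mu_\eta}{\mu_\eta+(1-2\eta)/a}\ \longrightarrow\ \frac{2a^2\sigma}{1+2a\sigma}\qquad(\eta\to0).$$

This limit is less than $\delta$ exactly when $\sigma<\sigma_0$. Fix $\eta$ with $k_\eta<\delta$.

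Now sum (21) over the excursions. An excursion cut by either end of the averaging interval contributes an amount bounded independently of the horizon, because $y$ is bounded and the estimate of $\nu[t_0,t_*]$ still applies. Thus

$$\tfrac12\langle|d_2|\rangle\le k_\eta\langle r^hs\rangle+C\varepsilon^\eta .$$

With (19), this gives $(\delta-k_\eta)\langle r^hs\rangle\le C\varepsilon^\eta$. Finally, $c\le4r^hs$ by (18). ∎

Linear stability analysis can miss this transition entirely.

**Theorem 6.** *In biased matching pennies with $\delta>a/2$ and $\varepsilon$ sufficiently small, every equilibrium has $c=(1+o(1))\,\varepsilon/(2\delta)$ and is locally asymptotically stable for every $h\ge0$.*

*Proof.* At an equilibrium, $x$ has the sign of $y$ and $y$ has the sign of $-x$. So $p=q=1/2$. The group equations are then

$$\delta c=\varepsilon L_1(1/\bar r-2)=\varepsilon L_2(2-1/\bar s),\qquad L_1=1-L_2=\tfrac12-\delta c.$$

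These give, in turn, $c=O(\varepsilon)$, $r>1/2$, $s=O(\varepsilon)$, $\delta c\sim\varepsilon/2$, $r\to2/3$ and $s\sim3\varepsilon/(4\delta)$.

The linearization splits into an action pair and a group pair. Each has a characteristic equation

$$(z+D_1)(z+D_2)=Se^{-2zh},$$

where $-D_1,-D_2$ are the diagonal coefficients and $S$ is the product of the two delayed coefficients. Differentiating (1) gives:

- For the action pair, $D_k=2\varepsilon L_k$ and $S=-a^2c^2$.
- For the group pair, $D_1\sim5\varepsilon/4$, $D_2\sim2\delta/3$ and $S\sim-(2\delta/9)(3\varepsilon/4)$.

The ratios $|S|/(D_1D_2)$ tend to $a^2/(4\delta^2)<1$ and to $1/5$. If $\operatorname{Re}z\ge0$, the left side of the characteristic equation has modulus at least $D_1D_2$, and the right side at most $|S|$. Hence all roots have negative real part. For a retarded equation this implies local asymptotic stability [Hale and Verduyn Lunel, 1993]. ∎

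The equation for the action pair is the one from which Billard computes $\tau_2$. In game II with small $\varepsilon$, it has no imaginary root at any delay, so $\tau_2=\infty$. Yet Theorem 4 gives persistent oscillations from an open set of histories. The assurance provided by $\tau<\tau_2$ is therefore only local in general.

Table 1 collects the results for the three examples. There $\sigma$ is fixed, and $\sigma_1$ is a positive constant supplied by Theorem 3.

Table 1: Long-Run Coalition Frequency as $\varepsilon\to0$

| game | delay | initial state | frequency |
|---|---|---|---|
| I | $h/\varepsilon\to0$ | any | at most $1/2+o(1)$ |
| I | $h/\varepsilon\to\infty$ | neutral | tends to 1 |
| II | $h\le\sigma\Lambda$, $\sigma<3$ | any | tends to 0 |
| II | $h\ge\sigma\Lambda$, $\sigma>3$ | pure, in coalition | tends to 1 |
| III | $h\le\sigma_1\Lambda$ | any | bounded away from 1 |
| III | $h\ge\sigma\Lambda$, $\sigma>7/6$ | pure, in coalition | tends to 1 |

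## 6 Conclusions

The age of information can decide whether a coalition exists. Opponents with current information agree to play at most half of the time. With aged information and a suitable start, they can agree almost always, even when the game is biased against one of them. The required delay has scale $\varepsilon$ for fair bets and $\log(1/\varepsilon)$ for unfair pairs in which **A** is riskier than **B**. In biased matching pennies, the largest sustainable coalition frequency jumps from 0 to 1, in the limit of small $\alpha/\beta$, at

$$\tau\sim\frac{\delta}{2a(a-\delta)}\cdot\frac{\log(\beta/\alpha)}{\theta\beta}.$$

These results concern the dynamical equation, and we have not treated the random process with a fixed step size. The constant (16) is proved optimal only for biased matching pennies. Its optimal replacement for other unfair pairs remains open, as does the required delay for fair pairs with a nonconstant default game.
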